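# Almost Tight Worst-Case Bounds for MMAS on Unimodal Functions with Polynomially Many Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ant systems MMAS and MMAS\* differ only in that MMAS accepts equally good solutions. For unimodal functions on $n$ bits with $D$ values and evaporation factor $\rho$, Neumann, Sudholt and Witt bounded the expected optimization time by $O((n+(\log n)/\rho)D)$ for MMAS\*, but only by $O(n^2D(\log n)/\rho)$ for MMAS. We show how far the second bound can be improved. We prove the upper bound $O(nD/\rho)$ for all $\rho\in(0,1]$ and all $D$. If $1/\rho$ and $D$ are polynomially bounded and $D\ge\ln^{10}n$, there is a unimodal function, depending on $\rho$, on which MMAS needs $\Omega(nD+nD/(\rho\log n))$ iterations with probability $1-o(1)$. In this range, the worst case is therefore determined up to a factor $O(\log n)$.

## 1 Introduction

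Runtime analyses of Ant Colony Optimization (ACO) often use tools developed for evolutionary algorithms. A central example is the fitness-level method, which Gutjahr and Sebastiani (2008) adapted to a variant of the MAX-MIN ant system of Stützle and Hoos (2000). This variant, now called MMAS\*, keeps its best-so-far solution until it finds a strictly better one. After about $(\ln n)/\rho$ iterations without improvement, its pheromones are frozen at their borders and it samples like the (1+1) EA. The freezing time and the waiting time for an improvement can then be added.

Neumann, Sudholt and Witt (2007, 2009) compared MMAS\* with the variant MMAS, which also accepts solutions of equal fitness. For unimodal functions with $D$ values, Theorems 5 and 6 of their 2007 paper bound the expected optimization times by

$$O\Big(\Big(n+\frac{\log n}{\rho}\Big)D\Big)\ \text{ for MMAS*}\qquad\text{and}\qquad O\Big(\frac{n^2\log n}{\rho}\,D\Big)\ \text{ for MMAS.}$$

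The second bound is weaker because a changing best-so-far solution may prevent freezing. Later results for particular functions make no difference between the variants. Both need expected time $O(n^2+n/\rho)$ on LeadingOnes (Neumann, Sudholt and Witt, 2009), $O(n\log n+n/\rho)$ on OneMax, and $O(n^3(\log n)/\rho)$ on linear functions (Kötzing, Neumann, Sudholt and Wagner, 2011). One might therefore expect the additive bound to hold for MMAS as well. To our knowledge, this has been neither proved nor refuted, and the general bound for MMAS has not been improved.

We show that a factor $n\log n$ can be removed from that bound, and at most one further logarithmic factor. MMAS leaves every non-optimal level of a unimodal function in expected time $O(n/\rho)$. Conversely, for polynomially bounded $1/\rho$ and $D$ with $D\ge\ln^{10}n$, there is a unimodal function on which it spends $\Omega(n/(\rho\log n))$ iterations per level on average. Thus the two costs that add up for MMAS\* essentially multiply for MMAS. The function depends on $\rho$ and is obtained by the probabilistic method.

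Section 2 defines the algorithms. Section 3 contains the upper bound, and Section 4 the example and the lower bound. Section 5 lists some open questions.

## 2 Algorithms

We maximize a function $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge2$. It is *unimodal* if every non-optimal point has a strictly better Hamming neighbor.

The pheromones form a vector $p\in[1/n,1-1/n]^n$. Write $p_i(1)=p_i$ and $p_i(0)=1-p_i$. To *construct* a solution means to draw it from the distribution $\mu_p(x)=\prod_i p_i(x_i)$. To *reward* $x$ means to replace $p$ by $(1-\rho)p+\rho x$ and then to move entries outside $[1/n,1-1/n]$ to the nearest border.

**Algorithm 1 (MMAS)**

1. Set $p:=(1/2,\dots,1/2)$.
2. Construct a solution $x^*$ and reward it.
3. Construct a solution $x$.
4. If $f(x)\ge f(x^*)$, set $x^*:=x$.
5. Reward $x^*$ and go to 3.

MMAS\* uses the condition $f(x)>f(x^*)$ in step 4. An iteration in which the condition holds is an *acceptance*, even if $x=x^*$. The *optimization time* is the number of constructions up to the first optimal one.

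We collect three elementary facts. The numbers $a_t:=1-(1-\rho)^t$ satisfy

$$\frac{\rho t}{1+\rho t}\le a_t\le\rho t. \tag{1}$$

If $p'$ results from $p$ by $t$ rewards of the same solution $x$, then

$$|x_i-p'_i|=\max\{(1-\rho)^t\,|x_i-p_i|,\ 1/n\}. \tag{2}$$

In particular, a bit whose value has been rewarded at least $(\ln n)/\rho$ times in a row is *frozen*: this value has probability $1-1/n$. Finally, the borders cost at most a factor $1-1/n$ per bit, and $(1-1/n)^n\ge1/4$. Hence

$$\mu_{p'}(y)\ge\tfrac14\,\mu_{(1-a_t)p+a_tx}(y)\qquad\text{for all }y. \tag{3}$$

## 3 An Improved Upper Bound

**Theorem 1** *Let $\rho\in(0,1]$ and let $f$ be unimodal with at most $D$ values. From any pheromone vector and any non-optimal $x^*$, MMAS finds a strictly better solution in expected time $O(n/\rho)$. Hence its expected optimization time is $O(nD/\rho)$.*

Fix the initial state, and let $X=\{x\mid f(x)\ge f(x^*)\}$ and $Y=\{x\mid f(x)>f(x^*)\}$. We study the process that forever accepts exactly the solutions in $X$. It agrees with MMAS until a solution in $Y$ is constructed.

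Let $x^1,x^2,\dots$ be the accepted solutions, let $p^j$ be the vector from which $x^j$ is constructed, and let $q_j=\mu_{p^j}(X)$. Let $\tau_0$ be the time of the first acceptance, let $\tau_j$ be the time from the $j$-th acceptance to the next, and put $s_j=\rho\tau_j$.

We write $E_j$ and $\mathrm{Prob}_j$ for conditioning on the time of the $j$-th acceptance and on all earlier iterations. Under this conditioning, $x^j$ has distribution $\mu_{p^j}(\cdot\mid X)$. In the proofs of the next three lemmas, we abbreviate $p=p^j$ and $\mu=\mu_p$. We measure how many unlikely bit values a solution has by

$$R(x)=\sum_{i=1}^n\frac1{p_i(x_i)},\qquad R_j=R(x^j).$$

The idea is that an acceptance is likely to be an improvement if $R_j$ is typically small, and is soon followed by another acceptance otherwise. The first part refines the counting argument of Neumann, Sudholt and Witt (2007, Theorem 6).

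**Lemma 1** $\mathrm{Prob}_j(x^j\in Y)\ge E_j(1/R_j)$.

**Proof:** Map every point of $X\setminus Y$ to a better neighbor, and every point of $Y$ to itself. Flipping bit $i$ of $y$ multiplies its probability by $1/p_i(y_i)-1$. So the preimages of $y\in Y$ have total probability at most $\mu(y)(R(y)-n+1)$. Each preimage $x$ has $R(x)\ge R(y)-n+1>0$, since all summands of $R$ lie in $[1,n]$. Hence $\sum_{x\in X}\mu(x)/R(x)\le\mu(Y)$. Divide by $q_j$. ∎

**Lemma 2** $E_j(\min\{s_j,1\})\le200\,n\,E_j(1/R_j)+\rho/(50q_j)$.

**Proof:** For a set $A$, let $U_a1_A(x)=\mu_{(1-a)p+ax}(A)$. This is the noise operator for $\mu$, which keeps each bit with probability $a$ and redraws it otherwise. In the orthonormal product basis of $L^2(\mu)$, it multiplies the basis functions of degree $d$ by $a^d$ (O'Donnell, 2014, Chapter 8). Thus $\langle1_A,U_a1_A\rangle$ is at least $a$ times the squared norm of the degree-one part of $1_A$.

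The function $R$ is affine. Under $\mu$ it has mean $2n$ and variance at most $\sum_i(1/p_i+1/(1-p_i))\le2n^2$. The Cauchy–Schwarz inequality gives

$$\langle1_A,U_a1_A\rangle\ge\frac{a\,\langle1_A,R-2n\rangle^2}{2n^2}. \tag{4}$$

Let $C=200$, $M=\lceil1/\rho\rceil\le2/\rho$ and $\theta_t=Cn/(\rho t)$. Fewer than $Cn/(\rho R_j)$ positive integers $t$ satisfy $R_j<\theta_t$. Therefore

$$\min\{s_j,1\}\le\frac{Cn}{R_j}+\rho\sum_{t=1}^M1[\tau_j\ge t,\ R_j\ge\theta_t]. \tag{5}$$

Fix $t\le M$, so that $\theta_t\ge4n$. Let $q(i,x)$ be the probability of $X$ after $i$ rewards of $x$, and let $\Lambda(x)=\sum_{i=1}^{t-1}q(i,x)$. Then $\mathrm{Prob}_j(\tau_j\ge t\mid x^j=x)\le e^{-\Lambda(x)}$. For $\lambda\ge0$, consider

$$A=A_\lambda=\{x\in X\mid R(x)\ge\theta_t,\ \Lambda(x)\le\lambda\}.$$

Every $x\in A$ satisfies $1+\lambda\ge\frac14\sum_{i=1}^tU_{a_i}1_A(x)$, by (3) and because the last summand is at most 1. We integrate this over $A$. Using (4), the bound $R-2n\ge\theta_t/2$ on $A$, and $\sum_{i\le t}a_i\ge\rho t^2/6$ from (1), we obtain

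$$(1+\lambda)\mu(A)\ge\frac14\cdot\frac{\rho t^2}{6}\cdot\frac{\theta_t^2\,\mu(A)^2}{8n^2}=\frac{C^2\mu(A)^2}{192\rho}.$$

So $\mu(A_\lambda)\le192\rho(1+\lambda)/C^2$, and

$$\mathrm{Prob}_j(\tau_j\ge t,\ R_j\ge\theta_t)\le\frac1{q_j}\int_0^\infty e^{-\lambda}\mu(A_\lambda)\,d\lambda\le\frac{384\rho}{C^2q_j}.$$

Insert this into (5), and note that $768/C^2<1/50$. ∎

Lemma 2 truncates waiting times at $1/\rho$. Bounding the remainder by the freezing time would lose a factor $\log n$. We instead charge long waiting times to a potential. Let

$$H(p)=\sum_i\min\{p_i,1-p_i\},\qquad L=1+\ln(1/\rho),\qquad\Phi_j=\ln(H(p^j)+L).$$

**Lemma 3** $E_j(s_j+\Phi_{j+1}-\Phi_j)\le17\,E_j(\min\{s_j,1\})+\rho/(20q_j)$.

**Proof:** We first condition on $x^j$ as well. Write $s=s_j$, $H=H(p^j)$, $H'=H(p^{j+1})$ and

$$\Delta=\|x^j-p\|_1,\qquad\gamma=\frac{\Delta+L}{H+L},\qquad\sigma=\ln\frac{2(\Delta+L)}{L}.$$

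By (1) and (2), $H'\le H+s\Delta$. This gives $s+\Phi_{j+1}-\Phi_j\le(1+\gamma)s$, which we use if $s\le1$.

If $s>1$, we use that (2) also implies $H'\le e^{-s}\Delta+1$. Then

$$H'+L\le e^{-s}\Delta+2L\le5e^{-\min\{s,\sigma\}}(\Delta+L).$$

With $t_0=\lfloor\max\{\sigma,1\}/\rho\rfloor$, it follows that

$$s+\Phi_{j+1}-\Phi_j\le\ln(5\gamma)+(s-\sigma)^+\le2+\gamma+\rho(\tau_j-t_0)^+.$$

For $t>t_0$ we have $(1-\rho)^t\le e^{-\sigma}\le1/2$. By (3), after $t$ rewards the solution $x^j$ is constructed again with probability at least $\frac14\exp(-2e^{-\sigma}\Delta)\ge e^{-L}/4=\rho/(4e)$. Since $\tau_j>t_0$ implies $s>1$, the expectation of $\rho(\tau_j-t_0)^+$ is at most $4e<11$ times the probability that $s>1$. The two cases together yield

$$E_j(s+\Phi_{j+1}-\Phi_j\mid x^j)\le(13+\gamma)\,E_j(\min\{s,1\}\mid x^j).$$

Now $\gamma\le4+Z$, where $Z=(\Delta-4H-3L)^+$. So it suffices to show $E_j(Z)\le\rho/(20q_j)$. Under $\mu$, the distance $\Delta$ is a sum of independent variables in $[0,1]$, and its mean is at most $2H$. Hence $E_\mu(e^\Delta)\le e^{2(e-1)H}\le e^{4H}$, and

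$$E_j(Z)\le E_\mu(e^{\Delta-4H-3L})/q_j\le e^{-3L}/q_j\le\rho/(20q_j).\qquad∎$$

**Proof of Theorem 1:** Let $J$ be the first index with $x^J\in Y$. The time to an improvement is $T^+=\tau_0+\dots+\tau_{J-1}$. Lemma 1 and $R_j\le n^2$ give $E(J)\le n^2$. By freezing, each $\tau_j$ has conditional expectation at most $(5+\ln n)/\rho$. Thus $E(T^+)$ is finite.

Condition on the history up to and including $x^{j-1}$, or on the initial state if $j=1$. This determines whether $J\ge j$. It also determines the acceptance probability $q(t)$ in the $t$-th following iteration, given no acceptance in between. Since $\mathrm{Prob}(\tau_{j-1}=t)=q(t)\,\mathrm{Prob}(\tau_{j-1}\ge t)$ and $q_j=q(\tau_{j-1})$, the variables $1/q_j$ and $\tau_{j-1}$ have the same conditional expectation. This and Lemma 1 show, respectively,

$$E\Big(\sum_{j=1}^J\frac1{q_j}\Big)=E(T^+)\qquad\text{and}\qquad E\Big(\sum_{j=1}^J\frac1{R_j}\Big)\le\sum_{j\ge1}\mathrm{Prob}(J=j)=1.$$

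By Lemmas 2 and 3,

$$E_j(s_j+\Phi_{j+1}-\Phi_j)\le3400\,n\,E_j(1/R_j)+\rho/(2q_j).$$

We sum over $1\le j\le J$. The potential ranges over an interval of length at most $\ln(n+1)$, so

$$\rho E(T^+)\le(5+\ln n)+\ln(n+1)+3400\,n+\rho E(T^+)/2.$$

Hence $E(T^+)=O(n/\rho)$. At most $D-1$ improvements are needed. ∎

## 4 An Almost Matching Lower Bound

**Theorem 2** *Let $\beta\in\mathbb N$ be constant and $n$ sufficiently large. For every $\rho\in[n^{-\beta},1]$ and every integer $D\in[\ln^{10}n,\,n^\beta]$, there is a unimodal function with at most $D$ values on which the optimization time of MMAS is*

$$\Omega\Big(nD+\frac{nD}{\rho\log n}\Big)$$

*with probability $1-o(1)$.*

We first describe the idea. A few bits have to follow a path, on which about one acceptance in $n$ makes progress. The other bits only have to pass a random checksum test, which a new string passes with probability about $\rho\log n$.

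If these bits froze, MMAS would often repeat a string that passes the test, and it would advance quickly. However, accepted solutions keep moving pheromones away from their borders. About $\log n$ acceptances per $1/\rho$ iterations preserve so much randomness that no string is repeated in polynomial time. The low acceptance rate therefore sustains itself. This resembles the balance between mutation and genetic drift in population genetics (Kimura and Crow, 1964).

### 4.1 The Example Function

Let $b=2\beta+1$, $g=2b+2$ and $K=\kappa\ln n$, where the constant $\kappa\ge b+1$ is chosen at the end. Define

$$S=\ln^6n,\qquad W=\lceil S/\rho\rceil,\qquad k=\lceil\ln^8n\rceil,\qquad\ell=2k\lceil\log_2D\rceil,$$

$$r=\max\Big\{0,\Big\lfloor\log_2\frac1{2^{g+2}K\rho}\Big\rfloor\Big\},\qquad N=D-\ell-r-1,\qquad T=\lfloor2^rnN/8\rfloor.$$

Then $r=O(\log n)$, $N=(1-o(1))D$ and $T\le n^b$. Moreover, $T$ has the order claimed in Theorem 2.

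We use a path without shortcuts, in the manner of the long paths of Horn, Goldberg and Deb (1994) and Rudolph (1997). Take a Hamiltonian path of the $\lceil\log_2D\rceil$-dimensional cube that starts at the origin. Replace every coordinate by a block of $k$ bits, and every edge by $k$ steps that flip the bits of its block one by one. Append $\ell/2$ zeros, and call the first $N+1$ points $v^0=0^\ell,v^1,\dots,v^N$. Their Hamming distances satisfy

$$\mathrm{dist}(v^i,v^j)\ge\min\{|i-j|,k\}. \tag{6}$$

Indeed, points on the same edge or on consecutive edges have distance $|i-j|$. Any other two edges are disjoint, so some coordinate is 0 on one of them and 1 on the other. By (6), any $k$ consecutive steps flip distinct bits.

Write a search point as $(c,u,v)$, where $c$ has $r$ bits, $v$ has $\ell$ bits, and $u$ has the remaining $n-r-\ell\ge n/2$ bits. Given a map $h\colon\{0,1\}^{n-r-\ell}\to\{0,1\}^r$, let $m$ be the length of the longest common prefix of $c$ and $h(u)$. With $r_i=\min\{r,\max\{0,i-2k\}\}$, we define

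$$f_h(c,u,v)=\begin{cases}i+\min\{m,r_{i+1}\}&\text{if }v=v^i\text{ and }m\ge r_i,\\-|v|_1&\text{otherwise.}\end{cases}$$

Points of the first kind are *feasible*, and $i$ is their *index*. A larger index means a larger value, and the optima are the feasible points of index $N$. All values are among the $D$ integers $-\ell,\dots,N+r$.

The function is unimodal for every $h$:

- An infeasible point has $v\ne0^\ell$ and is improved by flipping a one in $v$.
- A feasible point with $m<r_{i+1}$ is improved by flipping $c_{m+1}$.
- A feasible point with $m\ge r_{i+1}$ and $i<N$ is improved by moving to $v^{i+1}$.

We first analyze an *ideal process*. It is MMAS, except that each constructed solution is evaluated with a new independent value $m\in\{0,\dots,r\}$, where $\mathrm{Prob}(m\ge j)=2^{-j}$. The best-so-far solution keeps its value. The sequence of all pairs $(v,m)$ is called the *skeleton*. It determines the acceptance times and is independent of the randomness used to construct $u$.

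### 4.2 Progress Along the Path

Let $t_e$ be the first iteration of the ideal process whose $v$-part lies on the path.

**Lemma 4** *With probability $1-o(1)$, the following holds within the first $T$ iterations.*

*(a) The first path point constructed has index less than $k$, and hence is accepted.*

*(b) Afterwards, every constructed path point has an index within $O(\log n)$ of the current index. The current index grows by $O(S\log n)=o(k)$ in any $W$ consecutive iterations.*

**Proof:** Up to iteration $t_e$, the $v$-parts are constructed as in a run on $-|v|_1$. In such a run, strings with equally many ones are equally likely in each iteration. A path point of index at least $k$ has between $k$ and $\ell/2$ ones. So (a) fails with probability at most $TD/\binom\ell k=o(1)$.

Let $\theta=1/(nTD)$. With probability at least $1-1/n$, no iteration up to $T$ constructs a path point whose probability in that iteration is below $\theta$. Rewards do not decrease the probability of the rewarded string. Hence the current path point always has probability at least $\theta$, too.

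Suppose that $v$ and $v'$ have probability at least $\theta$ under $p$ and $p'$, respectively, where $\|p-p'\|_\infty\le1/2$. At a position with $v_i\ne v'_i$ we have $p_i(v_i)+p'_i(v'_i)\le3/2$, so the product of these two numbers is at most $9/16$. Thus $\theta^2\le(9/16)^{\mathrm{dist}(v,v')}$, and the distance is $O(\log n)$. For path points, (6) gives the same bound on the difference of the indices.

Taking $p=p'$ proves the first part of (b). The second part follows because pheromones change by at most $\rho$ per iteration, so that the index grows by $O(\log n)$ in $\lfloor1/(2\rho)\rfloor+1$ iterations. ∎

Consider an iteration $t$ that starts with a feasible $x^*$ of index $i$. Let $m^*=f(x^*)-i\in\{r_i,r_{i+1}\}$, and let $\pi_t$ be the probability of constructing $v^i$. The probability of an acceptance that keeps the index is

$$z_t=2^{-m^*}\pi_t.$$

In all other iterations we put $z_t=0$. An iteration is *slow* if $z_t\le\rho n^{1/4}$, and its *gain* is the increase of the index.

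An iteration is *regular* if $x^*$ is feasible and all bits flipped by the next $\lfloor k/2\rfloor$ steps of the path, as far as they exist, are frozen at their values in $x^*$. If the statements of Lemma 4 hold, all iterations in $(t_e+W,T]$ are regular. Indeed, the index has grown by $o(k)$ during the preceding $W\ge(\ln n)/\rho$ iterations, so by (6) these bits have not changed.

**Lemma 5** *With probability $1-o(1)$, the statements of Lemma 4 hold together with the following ones.*

*(a) Index $N$ is not reached within $T$ iterations.*

*(b) In $(t_e+W,T]$, no iteration gains more than $g$, and the slow iterations among any $2W$ or fewer consecutive ones gain at most $g$ in total.*

*(c) Any $W$ consecutive iterations in $(t_e+W,T]$ contain $O(nS\log^3n)$ acceptances.*

**Proof:** Let $G_t$ be the gain of iteration $t$ if it is regular and gains at most $k/2$, and let $G_t=0$ otherwise. On the event of Lemma 4, $G_t$ is the true gain throughout $(t_e+W,T]$.

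In a regular iteration, $v^{i+j}$ is constructed with probability $\pi_t(n-1)^{-j}$ for $1\le j\le k/2$. Its acceptance requires $m\ge r_{i+j}\ge m^*$. So, given the past, $\mathrm{Prob}(G_t=j)\le z_t(n-1)^{-j}$ for all $j\ge1$. For $y\in\{2,\sqrt n\}$ and large $n$, this implies

$$E(y^{G_t}\mid\text{past})\le\exp\big(2(y-1)z_t/n\big). \tag{7}$$

(a) Let $G$ be the sum of $G_t$ over all $t\le T$ with $z_t\le2^{-r}$. By (7), $E(2^G)\le e^{N/4}$, so $G<N/2$ with probability $1-o(1)$. We have $z_t\le2^{-r}$ whenever the index is at least $2k+r$. By Lemma 4, the first such index is less than $3k$ and is attained after iteration $t_e+W$. Reaching $N$ would thus require $G\ge N-3k\ge N/2$.

(b) Let $G$ be either a single $G_t$ or the sum of $G_t$ over the slow iterations in a fixed interval of length $2W$. By (7), $E(n^{G/2})\le2$, so $\mathrm{Prob}(G>g)\le2n^{-b-1}$. Take a union bound over the at most $2T$ choices.

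(c) In a regular iteration with $i<N$, a gain of 1 has probability $2^{-r_{i+1}}\pi_t/(n-1)\ge z_t/(2n)$. Each acceptance in such an iteration therefore increases the index with conditional probability at least $1/(2n+1)$. The probability that some $\lceil n\ln^2n\rceil$ consecutive acceptances of this kind up to time $T$ have no gain is at most $Te^{-\Omega(\log^2n)}=o(1)$. Now use (a) and Lemma 4(b). ∎

If $r=0$, the ideal process is MMAS on $f_h$, and Lemma 5(a) proves Theorem 2. From now on let $r\ge1$. Then $2^{-r}\ge2^{g+2}K\rho$, and in particular $\rho\le K\rho\le1/2$.

### 4.3 Why the Pheromones Do Not Freeze

Call an iteration *weak* if $z_t<K\rho$. We show that weak iterations occur only shortly after a gain.

**Lemma 6** *On the event of Lemma 5, any $W$ consecutive iterations in $(t_e+2W,T]$ contain at most $(g+1)/\rho$ weak ones.*

**Proof:** Let $t$ be one of these iterations. Suppose that no slow iteration in $(t-1/\rho,\,t)$, and no iteration at all in $(t-1/(k\rho),\,t)$, has positive gain. By Lemmas 5(b) and 4(b), this excludes at most $g/\rho+o(k)/(k\rho)\le(g+1)/\rho$ choices of $t$. We show that $t$ is not weak.

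First assume that the iterations $t-W,\dots,t-1$ are all slow. During them, at most $g$ bits of the $v$-part of $x^*$ have changed. Each of these has since been rewarded at least $1/\rho$ times, so its current value has probability at least $1/2$, by (1) and (2). The other bits of the $v$-part are frozen. Hence $z_t\ge2^{-r}2^{-g}/4\ge K\rho$.

Otherwise, let $t'$ be the last of these iterations that is not slow. From the start of $t'$ to the start of $t$, the index grows by at most $2g$, and so $m^*$ grows by at most $2g+1$. Each of the at most $2g$ changed bits has been rewarded at least $1/(k\rho)$ times, so its value has probability at least $1/(k+1)$. The values of the unchanged bits have not become less likely. Therefore

$$z_t\ge2^{-2g-1}(k+1)^{-2g}z_{t'}>2^{-2g-1}(k+1)^{-2g}\rho n^{1/4}\ge K\rho.\qquad∎$$

Let $\psi(s)=s^2/(s+K/n)$. This function is increasing for $s\ge0$, and $\psi(s)\le s$. Roughly speaking, rewarding one solution $s/\rho$ times destroys a fraction $s^2$ of the variance of a bit and supplies new variance of order $\psi(s)/n$. The next lemma controls both effects.

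**Lemma 7** *There is a constant $B$, depending on $\beta$ but not on $\kappa$, such that the skeleton has the following property with probability $1-o(1)$. For every $t\in(t_e+3W,T]$, there is a number $J$ such that the last $J$ acceptance times $t_1<\dots<t_J$ before $t_{J+1}:=t$ satisfy*

$$\sum_{j=1}^Js_j^2\le B\quad\text{and}\quad\sum_{j=1}^J\psi(s_j)\ge K,\qquad\text{where }s_j=\rho(t_{j+1}-t_j). \tag{8}$$

**Proof:** A *gap* consists of the iterations after an acceptance, up to and including the next acceptance. Its *weight* $w$ is $\rho$ times the number of its iterations that are not weak. A gap is *long* if $w>1/K$.

Whether an iteration is weak is known at its start, and an iteration that is not weak ends the gap with probability at least $K\rho$. Condition on the history up to the start of the iteration that makes a gap long. Then $Kw$ is stochastically dominated by $1+K\rho\,\Gamma$, where $\Gamma$ is geometric with parameter $K\rho$. This in turn is dominated by $V=2+V'$, where $V'$ is exponential with mean 1.

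Consequently, the first $T$ long gaps all have weight at most 1, except with probability at most $Te^{2-K}=o(1)$. Put $\bar w=\min\{w,1\}$ and $c_0=E(V^2e^{V/2})/2<\infty$. From $e^x\le1+xe^x$, we get under the same conditioning

$$E\big(e^{K\bar w^2/2}\big)\le1+c_0/K.$$

By Markov's inequality, the sum of $\bar w^2$ over $\lfloor4K^2\rfloor$ consecutive long gaps exceeds $8c_0+2$ with probability at most $e^{-K}$. (Gaps that do not exist count as 0.) We take a union bound over the first $T$ starting positions. From now on, assume that none of these exceptions occurs and that the event of Lemma 5 holds.

Fix $t$ and cut the interval $(t-W,t]$ after every acceptance. Each piece is part of a gap. Write $\rho$ times its length as $s=w+w'$, where $w\le1$ is its weight and $w'$ accounts for its weak iterations. By Lemma 6, $\sum w'\le g+1$, so each piece has $s\le g+2$.

Discard the first piece. The remaining pieces begin directly after an acceptance. There are $O(nS\log^3n)$ of them, and $S-g-2\le\sum s\le S+1$. By the Cauchy–Schwarz inequality,

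$$\sum\psi(s)\ge\frac{(S-g-2)^2}{S+1+O(KS\log^3n)}=\Omega(\log^2n),$$

which exceeds $K$ for large $n$. Choose the shortest final sequence of pieces with $\sum\psi(s)\ge K$. For this sequence, $\sum\psi(s)\le K+g+2\le2K$.

A piece with $w>1/K$ has $\psi(s)\ge\psi(1/K)\ge1/(2K)$. So the sequence contains at most $4K^2$ such pieces. They belong to consecutive long gaps and contribute at most $8c_0+2$ to $\sum w^2$. Every other piece has $w^2=\psi(w)(w+K/n)\le2\psi(s)/K$, so these pieces contribute at most 4. Altogether,

$$\sum s^2\le2(8c_0+6)+2(g+1)^2=:B.\qquad∎$$

Given the skeleton, the bits of $u$ evolve independently, and selection does not act on them. The loss of variance of such neutral bits is well understood (see, e.g., Doerr and Zheng, 2020). We also need the supply of variance that is due to the borders.

**Lemma 8** *There is a constant $c_1\in(0,1)$, depending only on $B$, such that the following holds for large $n$. Given a skeleton that satisfies (8) for iteration $t$, the pheromone $\xi$ of any bit of $u$ in that iteration has $E(\xi(1-\xi))\ge c_1K/n$.*

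**Proof:** Put $y=K/n$ and $\alpha_j=a_{t_{j+1}-t_j}$, and let $\xi_j$ be the pheromone in iteration $t_j$. By (2), $\xi_{j+1}$ is obtained by applying the borders to

$$\xi'=(1-\alpha_j)\xi_j+\alpha_jx,$$

where the bit $x$ equals 1 with probability $\xi_j$.

By (1), (8) and $\rho\le1/2$, we have $s_j/(1+\sqrt B)\le\alpha_j\le s_j$ and $1-\alpha_j\ge e^{-2\sqrt B}$. Hence there is $\delta\in(0,1)$, depending only on $B$, with

$$1-\alpha_j\ge\delta,\qquad\prod_{j=1}^J(1-\alpha_j^2)\ge\delta,\qquad\sum_{j=1}^J\frac{\alpha_j^2}{\alpha_j+2y}\ge\delta K.$$

Condition on $\xi_1$, and assume by symmetry that $\xi_1\le1/2$. Let $\nu$ be the first $j\le J$ with $\xi_j\ge y$, or $J+1$ if there is none. In a step $j<\nu$ we have $1-\xi'\ge\delta/2>1/n$. So the upper border is not used, and $\xi_{j+1}\ge\xi'$. It also follows that $1-\xi_\nu\ge\delta/2$.

We have $\psi(s)=s-y+y^2/(s+y)$ and $E(\xi'\mid\xi_j)=\xi_j$. For $1/n\le\xi_j<y$, this gives

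$$E(\psi(\xi')\mid\xi_j)-\psi(\xi_j)=\frac{y^2}{(\xi_j+y)^2}\,E\Big(\frac{(\xi'-\xi_j)^2}{\xi'+y}\,\Big|\,\xi_j\Big)\ge\frac1{16n}\cdot\frac{\alpha_j^2}{\alpha_j+2y},$$

where the inequality uses only the outcome $x=1$. Summing over $j<\nu$ yields

$$E(\xi_\nu)\ge E(\psi(\xi_\nu))\ge\mathrm{Prob}(\nu=J+1)\cdot\delta y/16.$$

Also $E(\xi_\nu)\ge\mathrm{Prob}(\nu\le J)\cdot y$. One of the two probabilities is at least $1/2$, so $E(\xi_\nu)\ge\delta y/32$.

Finally, $E(\xi'(1-\xi')\mid\xi_j)=(1-\alpha_j^2)\,\xi_j(1-\xi_j)$ in every step, and applying the borders can only increase $\xi'(1-\xi')$. Using this from step $\nu$ on, we obtain

$$E\big(\xi_{J+1}(1-\xi_{J+1})\big)\ge\delta\,E\big(\xi_\nu(1-\xi_\nu)\big)\ge\delta^3y/64.\qquad∎$$

### 4.4 From the Ideal Process to MMAS

**Proof of Theorem 2:** The constant $c_1$ does not depend on $\kappa$, so we may choose $\kappa=(4b+2)/c_1$. Call an iteration a *query* if it constructs a path point $v^i$ with $i\ge2k$. Only in queries does the fitness depend on $m$.

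Consider the ideal process, and condition on a skeleton that satisfies the statements of Lemmas 5 and 7. By Lemma 4, all queries up to time $T$ lie in $(t_e+3W,T]$. Given the past, such an iteration constructs any particular $u$-part with probability at most

$$\prod_i\max\{p_i,1-p_i\}\le\prod_i\big(1-p_i(1-p_i)\big),$$

where the products run over the bits of $u$. By independence and Lemma 8, the expectation of this bound is at most $(1-c_1K/n)^{n/2}\le n^{-2b-1}$. There are at most $T^2\le n^{2b}$ pairs of iterations. Hence, with probability $1-o(1)$, the first $T$ iterations of the ideal process contain neither an optimum nor two queries with the same $u$-part.

Now run MMAS on $f_h$ for a uniformly random $h$, revealing $h(u)$ only when a query needs it. If $u$ has not occurred in an earlier query, $h(u)$ is uniform and independent of the past and of the solution just constructed. So $m$ is distributed as in the ideal process. The two processes can therefore be coupled so that they construct the same solutions up to and including the first query that repeats the $u$-part of an earlier query.

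Thus MMAS finds an optimum of $f_h$ within $T$ iterations with probability $o(1)$, on average over $h$. Some fixed $h$ has the same property. ∎

The function $f_h$ is unimodal, so the bound $O((n+(\log n)/\rho)D)$ for MMAS\* (Neumann, Sudholt and Witt, 2007, Theorem 5) applies to it. This separates the two variants.

**Corollary 1** *Under the assumptions of Theorem 2, let $\rho\le(\ln n)/n$. There is a unimodal function with at most $D$ values on which the expected optimization time of MMAS exceeds that of MMAS\* by a factor $\Omega(n/\log^2n)$.*

For example, with $D=n$ and $\rho=1/n$, MMAS\* needs expected time $O(n^2\log n)$, whereas that of MMAS lies between $\Omega(n^3/\log n)$ and $O(n^3)$.

## 5 Conclusions

We have shown that MMAS optimizes every unimodal function with $D$ values in expected time $O(nD/\rho)$. For polynomially bounded $1/\rho$ and $D$ with $D\ge\ln^{10}n$, this is optimal up to a factor $O(\min\{1/\rho,\log n\})$. In this range, the additive fitness-level bound for MMAS\* fails for MMAS as soon as $\rho=o(1/\log n)$.

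It remains open to close the logarithmic gap and to extend the lower bound to superpolynomial $D$ and $1/\rho$. It would also be interesting to replace the random checksum by an explicit one.
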